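\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\rhb}{\rho_{\mathrm{HB}}}
\newcommand{\Fq}{\mathscr{F}^q_{m,L}}

\title{\LARGE \bf A Short Proof of the Convergence Rate Bound for Gradient Based Online Optimization with Exact Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear gradient based algorithms that exactly track the minimizer of a quadratic cost, when the minimizer is a polynomial in time of degree less than $n$. Wu, Petersen and Shames showed that the best worst-case convergence rate of such algorithms is $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{1/n}$, where $\kappa$ is the condition number. We give a short, self-contained proof that uses neither conformal mapping nor interpolation theory. The characteristic polynomials of an algorithm are collected into one polynomial $F$ in two variables. Averaging $\log|F|$ over two circles, in the two possible orders, gives the lower bound. For the optimal algorithm $F$ splits into two factors, which shows that the bound is attained.
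\end{abstract}

\section{INTRODUCTION}
In online optimization the cost changes while the algorithm runs, so the iterates have to follow a moving minimizer. Methods designed for a fixed cost generally lag behind it \cite{Madden}. The lag can be removed by building a model of the motion into the algorithm \cite{Bastianello}, and it is natural to ask how much speed this costs.

Sharp answers have come from robust control. Ugrinovskii, Petersen and Shames \cite{UPS} derived the optimality of the heavy ball method from the solution of the gain margin problem \cite{KT}. Wu, Petersen and Shames \cite{WPS} extended this approach to polynomial motion and obtained the theorems proved again here. They map a slit plane conformally onto a disk, perturb an $n$-fold interpolation point, evaluate a Pick determinant and pass to a limit. The most direct account of the gain margin method that we know is \cite[Section 2]{WCJG}. It composes a closed loop transfer function with three conformal maps and applies Schur's lemma. Along those lines the determinant can be avoided, but one still needs the range of the transfer function, an analytic square root and the maximum modulus principle. Van Scoy and Bianchin \cite{VB} gave an elementary argument, based on Vieta's formulas, for the bound $(\frac{\kappa-1}{\kappa+1})^{1/n}$. It applies only to algorithms of minimal order, and so excludes momentum.

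In this paper, we prove the bound of \cite{WPS} for algorithms of every order by computing one double integral in two ways. The only analytic fact required, besides changing the order of integration of a continuous function, is the mean value of $\log|z-\zeta|$ on a circle. Tightness follows from a polynomial identity.

The theorems and the optimal algorithm are due to \cite{WPS}, and our ingredients are classical. The mean of the logarithm of a polynomial's modulus over a torus, and its estimation one variable at a time by Jensen's formula, go back to Mahler \cite{Mahler60,Mahler62}. Means of this kind in one variable appear in control as the discrete time Bode integral \cite{SH}. We parametrize the interval of gains by the Joukowski substitution, which also underlies the conformal map in \cite{KT,WCJG}. The step that we have not found in earlier work is to average over the gain as well as the frequency, and to let the exchange of these averages replace the interpolation problem.

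Section~\ref{sec2} sets up the problem and reduces it to the location of roots. Section~\ref{sec3} states and proves the theorems, Section~\ref{sec4} works out an example, and Section~\ref{sec5} concludes.

\section{Problem Formulation and Preliminary Results}\label{sec2}

\subsection{Problem formulation}
Fix integers $n,p\ge1$ and real numbers $L>m>0$, and put $\kappa=L/m$.

\begin{definition}
The class $\Fq$ consists of the costs
\[
f(x,t)=\tfrac12(x-x^*(t))^T\Delta\,(x-x^*(t))+c(x^*(t))
\]
on $\mathbb R^p$, where $\Delta=\Delta^T$, $mI\le\Delta\le LI$, $c$ is real valued, and $x^*(t)\in\mathbb R^p$ is a polynomial in $t$ of degree at most $n-1$.
\end{definition}

As in \cite{WPS}, an algorithm is a recursion
\begin{align}
x(t+1)={}&x(t)+\sum_{j=0}^{k-1}\beta_j\big(x(t-j)-x(t-j-1)\big)\nonumber\\
&-\sum_{j=0}^{k}\alpha_j\nabla_xf(x(t-j),t-j),\qquad t\ge k,\label{alg}
\end{align}
with any memory length $k$ and real parameters satisfying $\sum_j\alpha_j\ne0$. Write $e(t)=x(t)-x^*(t)$ for the error.

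\begin{definition}
The algorithm \emph{tracks exactly} (is globally convergent with zero steady-state error) if $e(t)\to0$ for all $f\in\Fq$ and all initial values $x(0),\dots,x(k)$. Its \emph{convergence rate} $r$ is the supremum of $\limsup_{t\to\infty}\|e(t)\|^{1/t}$ over the same costs and initial values.
\end{definition}

\subsection{The heavy ball method}
For a fixed minimizer, Polyak's heavy ball method \cite{Polyak} has the rate $\rhb=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We write this number as a ratio. Let $a>b>0$ be defined by
\begin{equation}\label{ab}
a+b=\frac1{\sqrt m},\qquad a-b=\frac1{\sqrt L}.
\end{equation}
Then $\rhb=b/a$.

\subsection{Preliminary results}
Associate with (\ref{alg}) the polynomials
\begin{align*}
D(z)&=(z-1)\Big(z^k-\sum_{j=0}^{k-1}\beta_jz^{k-j-1}\Big),\\
N(z)&=\sum_{j=0}^k\alpha_jz^{k-j}.
\end{align*}
Thus $D$ is monic of degree $d=k+1$, and $\deg N<d$. The next lemma is the internal model principle together with the usual formula for the rate.

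\begin{lemma}\label{lem:model}
(i) If (\ref{alg}) tracks exactly, then $(z-1)^n$ divides $D$.

(ii) If $(z-1)^n$ divides $D$, then
\begin{equation}\label{rate}
r=\sup\{|z|: D(z)+\lambda N(z)=0,\ \lambda\in[m,L]\}.
\end{equation}
\end{lemma}

\textit{Proof:}
Let $\sigma$ be the shift, $(\sigma y)(t)=y(t+1)$. Since $\nabla_xf(x(t),t)=\Delta e(t)$, the recursion (\ref{alg}) reads
\begin{equation}\label{err}
D(\sigma)e+\Delta N(\sigma)e=-D(\sigma)x^*,\qquad t\ge0.
\end{equation}

(i) The left side of (\ref{err}) tends to zero. The right side is a polynomial in $t$, so it vanishes identically. Take $x^*(t)=\binom tj v$ with $v\neq0$ and $0\le j<n$. Then $D(\sigma)x^*$ has the value $D^{(j)}(1)v/j!$ at $t=0$. Hence $D^{(j)}(1)=0$ for all $j<n$.

(ii) The operator $\sigma-1$ lowers the degree of a polynomial, so the right side of (\ref{err}) is zero. In an eigenbasis of $\Delta$, each coordinate of $e$ is therefore an arbitrary real solution of $(D+\lambda N)(\sigma)y=0$, where $\lambda$ is the corresponding eigenvalue. Every $\lambda\in[m,L]$ occurs for some $\Delta$. For large $t$, a solution is a combination of terms $t^j\zeta^t$ with $\zeta$ a root of $D+\lambda N$. This gives ``$\le$'' in (\ref{rate}). The solutions $\operatorname{Re}\zeta^t$ and $\operatorname{Im}\zeta^t$ give ``$\ge$''. \hfill$\blacksquare$

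The right side of (\ref{rate}) is the worst-case spectral radius of the companion matrix of (\ref{err}), which is the quantity used as the rate in \cite{WPS}.

\section{Main Results}\label{sec3}
The following three statements are the results of \cite{WPS}.

\begin{theorem}\label{thm:lower}
Every algorithm (\ref{alg}) that tracks exactly satisfies
\begin{equation}\label{bound}
r\ \ge\ \rhb^{1/n}=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{1/n}.
\end{equation}
\end{theorem}

Enlarging the class of costs can only increase the supremum defining $r$, so we also have the following.

\begin{corollary}
The bound (\ref{bound}) holds for exact tracking on any class of costs that contains $\Fq$.
\end{corollary}

\begin{theorem}\label{thm:upper}
Let $\rho=\rhb^{1/n}$, $U=(z-\rho^2)^n$ and $V=(z-1)^n$. There is an algorithm (\ref{alg}) with $k=2n-1$ and
\begin{equation}\label{opt}
D=UV,\qquad N=(U-V)(a^2U-b^2V).
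\end{equation}
It tracks exactly, and its convergence rate is $\rho$.
\end{theorem}

Both proofs use the polynomial
\begin{equation}\label{F}
F(z,w)=(a+bw)(b+aw)D(z)+wN(z).
\end{equation}
If $|w|=1$, then $b+aw=w\,\overline{(a+bw)}$, and so
\begin{equation}\label{Fcircle}
F(z,w)=w\,|a+bw|^2\left(D(z)+\frac{N(z)}{|a+bw|^2}\right).
\end{equation}
By (\ref{ab}), the gain $\lambda=|a+bw|^{-2}$ ranges over exactly $[m,L]$ as $w$ runs round the unit circle. Hence, when $(z-1)^n$ divides $D$, formula (\ref{rate}) becomes
\begin{equation}\label{rateF}
r=\sup\{|z|:F(z,w)=0,\ |w|=1\}.
\end{equation}

We also need Jensen's formula for polynomials. Write $\langle g\rangle_{|z|=R}=\frac1{2\pi}\int_0^{2\pi}g(Re^{i\theta})\,d\theta$ for the mean of $g$ on a circle of radius $R>0$.

\begin{lemma}\label{lem:jensen}
If $P(z)=\gamma\prod_j(z-\zeta_j)$ has no zero on $|z|=R$, then
\[
\big\langle\log|P|\big\rangle_{|z|=R}=\log|\gamma|+\sum_j\log\max(R,|\zeta_j|).
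\]
\end{lemma}

\textit{Proof:}
It suffices to treat $P=z-\zeta$. On the circle we have $|z-\zeta|=\max(R,|\zeta|)\,|1-u|$, where $u=\zeta/z$ if $|\zeta|<R$ and $u=z/\zeta$ if $|\zeta|>R$. The series $\log|1-u|=-\operatorname{Re}\sum_{j\ge1}u^j/j$ converges uniformly there, and each term has mean zero. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem \ref{thm:lower}:}
By Lemma~\ref{lem:model}, $(z-1)^n$ divides $D$ and (\ref{rateF}) holds. Take any $R>r$ that is not the modulus of a root of $D$. By (\ref{rateF}), $F$ has no zero on the torus $|z|=R$, $|w|=1$. So $\log|F|$ is continuous there, and its mean $J$ can be computed by applying Lemma~\ref{lem:jensen} in either order.

\emph{First $z$, then $w$.} For $|w|=1$, the polynomial $F(\cdot,w)$ has $d$ roots, all in $|z|<R$. By (\ref{Fcircle}), its leading coefficient has modulus $|a+bw|^2$. Since $a>b$,
\begin{align}
J&=\big\langle2\log|a+bw|+d\log R\big\rangle_{|w|=1}\nonumber\\
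&=2\log a+d\log R.\label{J1}
\end{align}

\emph{First $w$, then $z$.} For $|z|=R$, the quadratic $F(z,\cdot)$ has leading coefficient $abD(z)\neq0$, and its roots make nonnegative contributions to the mean over $|w|=1$. Therefore
\begin{align}
J&\ge\big\langle\log|abD(z)|\big\rangle_{|z|=R}\nonumber\\
&\ge\log(ab)+(d-n)\log R.\label{J2}
\end{align}
The last step holds because $D$ is monic, $n$ of its roots equal $1$ and contribute at least $0$, and each of the others contributes at least $\log R$.

Comparing (\ref{J1}) and (\ref{J2}) gives $R^n\ge b/a=\rhb$. Now let $R$ decrease to $r$. \hfill$\blacksquare$

\medskip
\textit{Proof of Theorem \ref{thm:upper}:}
The polynomial $D$ in (\ref{opt}) is monic of degree $2n$ and is divisible by $(z-1)^n$. Also $\deg N<2n$, because $U$ and $V$ are monic, and $N(1)=a^2(1-\rho^2)^{2n}\neq0$. So (\ref{opt}) defines an algorithm (\ref{alg}) with $k=2n-1$, and (\ref{rateF}) applies. Substituting (\ref{opt}) into (\ref{F}) gives
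\begin{align*}
F&=ab(1+w^2)UV+w(a^2U^2+b^2V^2)\\
&=(aU+bwV)(awU+bV).
\end{align*}
If $F(z,w)=0$ and $|w|=1$, then $a|U(z)|=b|V(z)|$, that is, $|z-\rho^2|=\rho|z-1|$. Since
\[
|z-\rho^2|^2-\rho^2|z-1|^2=(1-\rho^2)(|z|^2-\rho^2),
\]
this forces $|z|=\rho$. Hence $r=\rho<1$, and in particular the algorithm tracks exactly. \hfill$\blacksquare$

\begin{remark}
Expanding (\ref{opt}) by the binomial theorem gives the parameters explicitly:
\begin{align*}
\alpha_{j-1}={}&(-1)^j\binom{2n}{j}(a^2\rho^{2j}+b^2)\\
&-(-1)^j(a^2+b^2)\sum_{i=0}^j\binom ni\binom n{j-i}\rho^{2i},\\
\beta_{j-1}={}&(-1)^{j-1}\sum_{i=0}^j\binom ni\binom{n-1}{j-i}\rho^{2i},
\end{align*}
for $1\le j\le2n$ and $1\le j\le 2n-1$, respectively. This is the algorithm of \cite[Theorem 2]{WPS}, whose constants $\tilde K_1,\tilde K_2,\tilde K_3$ are $a^2$, $b^2$ and $a^2+b^2$. The formula for $\alpha_j$ printed there starts from the vanishing coefficient of $z^{2n}$, so its index is shifted by one relative to (\ref{alg}). For $n=1$ we recover the heavy ball method.
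\end{remark}

\begin{remark}
The estimate (\ref{J2}) uses only that $D$ has $n$ roots of modulus at least one. The same proof therefore bounds the right side of (\ref{rate}) from below by $\rhb^{1/n}$ for the sinusoidal and periodic internal models of degree $n$ in \cite{VB}, with no restriction on the order of the algorithm.
\end{remark}

\section{Illustrative Example}\label{sec4}
Let $m=9$, $L=25$ and $n=2$, so that the minimizer moves at constant velocity. Then $a=4/15$ and $b=1/15$. The heavy ball method has rate $1/4$ for a fixed minimizer. Its polynomial $D=(z-1)(z-\frac1{16})$ has only a simple root at $1$, so it does not track exactly. By Theorem~\ref{thm:lower}, any algorithm that does has rate at least $1/2$.

The algorithm of Theorem~\ref{thm:upper} has
\[
D=(z-\tfrac14)^2(z-1)^2,\qquad N=\tfrac1{400}\,z(8z-5)(5z-2).
\]
Its parameters are $\alpha=(\frac1{10},-\frac{41}{400},\frac1{40},0)$ and $\beta=(\frac32,-\frac9{16},\frac1{16})$. At the two extreme gains,
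\begin{align*}
D+9N&=(z^2-\tfrac45z+\tfrac14)^2,\\
D+25N&=(z^2-\tfrac14)^2.
\end{align*}
The roots are $0.4\pm0.3i$ and $\pm0.5$, all of modulus $1/2$. The factorization of $F$ shows that the roots stay on this circle for every gain in between.

\section{CONCLUSIONS}\label{sec5}
We have derived the optimal rate for exact tracking of a polynomially moving minimizer from the single polynomial (\ref{F}). Its leading coefficient in $z$ determines the mean of $\log|F|$, and its leading coefficient in $w$ bounds that mean from below. Each of the $n$ integrators required for tracking contributes one factor of $R$ to the resulting inequality $R^n\ge\rhb$, which accounts for the exponent $1/n$. A factorization of the same polynomial shows that the exponent and the constant are both sharp.

\end{document}
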